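# Optimizing the Trimmed Lasso: Global Guarantees at Any Condition Number and a Provable Gain from Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

The trimmed lasso of a vector is the $\ell_1$ norm of all but its $k$ largest entries. Its recovery guarantees tolerate very ill-conditioned matrices, but in that regime they presuppose that a nonconvex problem has been solved. We prove guarantees for the optimization itself. They depend on the *spread* $s\le k$ of the target vector. Up to constants, this is the largest number of its entries whose magnitudes agree within a factor of two.

First, for arbitrary data and restricted condition number $\kappa$, the trimmed lasso finds in polynomial time a vector with $k+O(\kappa s)$ nonzeros that fits as well as the best $k$-sparse vector, to any prescribed accuracy. The best previous bound is $O(\kappa k)$. For every restricted isometry constant $\delta_{2k}<1$, noiseless recovery of a signal with $s\lesssim(1-\delta_{2k})k$ has no spurious local minima. This condition is sharp up to a constant. Second, the generalized soft-min homotopy of Amir, Basri and Nadler succeeds when the matrix is well conditioned only near the true support. Third, on Gaussian matrices, direct minimization of the equality-constrained trimmed lasso can fail with arbitrarily many times the number of measurements that the homotopy needs.

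## 1 Introduction

Let $A\in\mathbb R^{n\times d}$, $y\in\mathbb R^n$ and $1\le k<d$. Best subset selection is the problem

$$\min_x\ \|Ax-y\|_2\quad\text{s.t.}\quad\|x\|_0\le k.\tag{P0}$$

It is NP-hard [16], and the guarantees of efficient methods depend on how well conditioned small sets of columns of $A$ are.

One line of work assumes that $y=Ax_0$ with $x_0$ sparse. Basis pursuit recovers $x_0$ if the restricted isometry constant satisfies $\delta_{2k}<1/\sqrt2$ [4], and it can fail just above this value [7].

A second line allows any $y$ and returns a less sparse vector that matches the optimal residual up to an error $\varepsilon$. In terms of a restricted condition number $\kappa$, greedy selection uses $O(\kappa k\log(1/\varepsilon))$ nonzeros [19] and iterative hard thresholding uses $O(\kappa^2k)$ [13]. Axiotis and Sviridenko [2] achieved $O(\kappa k)$. Lin, Mirrokni and Woodruff [15] recently showed, under a form of the Small-Set Expansion Hypothesis, that the exponent of $\kappa$ cannot be lowered in the worst case.

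The trimmed lasso [3, 11] is the penalty

$$\tau_k(x)=\min_{|T|=k}\|x_{T^c}\|_1 .$$

Amir, Basri and Nadler [1] studied the objectives

$$F_\lambda(x)=\tfrac12\|Ax-y\|_2^2+\lambda\tau_k(x),\qquad F^1_\lambda(x)=\|Ax-y\|_2+\lambda\tau_k(x).$$

They proved stable recovery for every $\delta_{2k}<1$, on the assumption that the optimizer reaches an objective value no larger than that of the true sparse signal. They also showed that poor local minima abound when $\lambda$ is large. To avoid these, they introduced a smoothed penalty, the generalized soft-min (GSM), and a homotopy that removes the smoothing gradually. In their experiments it clearly outperformed direct minimization by difference-of-convex (DC) programming.

Their work leaves two questions. Can the optimization be guaranteed to succeed on matrices where $\ell_1$ minimization fails? Does the smoothing provably help? We answer both in terms of one parameter. The *spread* of a nonzero vector $z$ is

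$$s(z)=\max_{\emptyset\ne M\subseteq\operatorname{supp}z}\frac{\|z_M\|_1^2}{\|z_M\|_2^2}.\tag{1.1}$$

It satisfies $1\le s(z)\le\|z\|_0$. If $p$ is the largest number of magnitudes $|z_i|$ in an interval $(b/2,b]$, then $p/2\le s(z)\le8p$ (Lemma A.2). Thus a flat $k$-sparse vector has spread $k$, and a geometrically decaying one has spread $O(1)$. Magnitudes $\exp(-i^\theta)$, with $i\le k$ and fixed $0<\theta<1$, give spread $O(k^{1-\theta})$.

In Section 2 we show that for the trimmed lasso the condition number multiplies only the spread. For arbitrary $y$ we match the optimum $z$ of (P0) with $k+O(\kappa s(z))$ nonzeros. For least squares this has the order of the bound in [2] when $z$ is flat, and it is $(1+o(1))k$ when $\kappa s(z)=o(k)$. The guarantee holds from any starting point and uses no upper restricted isometry bound.

In Section 3 we show that the GSM homotopy needs good conditioning only for sets of columns close to the true support. In Section 4 we prove that direct minimization does not share this property, even on Gaussian matrices.

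Decay of the coefficients has long been known to help nonconvex methods. Davenport and Wakin [6] analyzed orthogonal matching pursuit on strongly decaying signals under a small isometry constant. Wen, Zhang and Yu [23] used the ratios in (1.1) to study the same algorithm on Gaussian matrices. Gaussian thresholds that depend on the amplitude distribution were obtained for two-step reweighting in [14] and for Bayesian message passing in [20]. Removing an estimated support from the $\ell_1$ norm was analyzed in [21, 22], and our one-step estimates are of that type. Local minima of the trimmed lasso were studied in [24] under conditions like those used for the lasso. To our knowledge, none of these works gives an additive sparsity overhead at an arbitrary condition number, a recovery guarantee for the GSM homotopy, or a separation between it and direct minimization.

**Notation.** The columns of $A$ are $a_i$. In Sections 2 and 3 we assume $\|a_i\|_2\le1$, which can be arranged by scaling $A$ and $y$. A *top set* of $x$ is a set of $k$ indices carrying its largest magnitudes. For $T\subseteq[d]$ and integers $r,j\ge1$, put

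$$\sigma(T,r)=\min\{\|Av\|_2:\ \|v\|_2=1,\ |\operatorname{supp}v\setminus T|\le r\},\qquad\sigma_j=\sigma(\emptyset,j).$$

Thus $\sigma(T,r)\ge\sigma_{k+r}$ whenever $|T|=k$. The restricted condition number in our results is $\kappa=\sigma_{k+r}^{-2}$.

## 2 Global theory for the trimmed lasso

We first consider arbitrary data, and then data generated by a sparse signal. All proofs appear in Appendix A.

### 2.1 Best subset selection

Fix an integer $r\ge1$ and square the penalty:

$$\Phi(x)=\|Ax-y\|_2^2+\frac3r\,\tau_k(x)^2 .$$

Squaring selects the penalty level automatically. The optimality conditions of $\Phi$ at $x$ are those of $F_\lambda$ with $\lambda=3\tau_k(x)/r$.

The majorization-minimization (MM) iteration for $\Phi$ takes a top set $T_t$ of $x^{t-1}$ and solves the convex quadratic program

$$x^t\in\arg\min_x\ \|Ax-y\|_2^2+\frac3r\|x_{T_t^c}\|_1^2 .\tag{2.1}$$

**Theorem 2.1.** *Let $y$ be arbitrary and $\sigma=\sigma_{k+r}$. Let $z\ne0$ be any $k$-sparse vector with*

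$$36\,s(z)\le\sigma^2r.\tag{2.2}$$

1. *Let $x$ be a local minimum of $\Phi$, or a local minimum of $F_\lambda$ for which $\lambda=3\tau_k(x)/r$. Then*
$$\Phi(x)+\tfrac12\sigma^2\|x-z\|_2^2\le\|Az-y\|_2^2 .$$
2. *From any $x^0$, the iterates (2.1) satisfy, for $t\ge1$,*
$$\Phi(x^t)\le\|Az-y\|_2^2+2^{-t}\sigma^2\|x^0-z\|_2^2 .$$

Since $\Phi(z)=\|Az-y\|_2^2$, part 1 says that every local minimum of $\Phi$ is a successful optimization in the sense of [1]. Such a point need not be sparse. However, the penalty pays for replacing its tail by a few entries.

**Corollary 2.2.** *Let $0<\varepsilon<1$. Run $\lceil\log_2(4/\varepsilon)\rceil$ steps of (2.1) from $x^0=0$. A deterministic polynomial-time rounding then gives a vector $\hat x$ with*

$$\|\hat x\|_0\le k+\lceil r/3\rceil,\qquad\|A\hat x-y\|_2^2\le\|Az-y\|_2^2+\varepsilon\|y\|_2^2$$

*for every $k$-sparse $z$ satisfying (2.2).*

In particular, let $z$ solve (P0), and suppose that $\sigma_{k+r}^{-2}\le\kappa$ for $r=3\lceil12\kappa s(z)\rceil$. Then the optimal residual is matched, up to the error above, with

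$$k+\lceil12\,\kappa\,s(z)\rceil$$

nonzeros. The algorithm uses only $k$, $r$ and $\varepsilon$. The number of convex programs it solves does not depend on $\kappa$.

### 2.2 Sparse recovery

Now let $y=Ax_0+e$, where $x_0\neq0$ is $k$-sparse and $e$ is arbitrary. Part 1 of Theorem 2.1 already gives the error bound $\sqrt2\|e\|_2/\sigma$. A similar result holds for $F^1_\lambda$ with a fixed $\lambda$. Its MM step minimizes $\|Ax-y\|_2+\lambda\|x_{T_t^c}\|_1$.

When $e=0$ we also consider the problem

$$\min_x\ \tau_k(x)\quad\text{s.t.}\quad Ax=y,\tag{2.3}$$

whose MM step minimizes $\|x_{T_t^c}\|_1$ subject to $Ax=y$. For $A$ of full row rank, minimizing $F^1_\lambda$ reduces to (2.3) once $\lambda$ is small enough [1, Theorem 2.3].

**Theorem 2.3.** *Let $\sigma=\sigma_{k+r}$ and $0<\lambda\le r^{-1/2}$. Suppose that $\rho=\sqrt{8s(x_0)/(\sigma^2r)}<1$. From any starting point, the MM iterates for $F^1_\lambda$ satisfy*

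$$\|x^t-x_0\|_2\le\rho\,\|x^{t-1}-x_0\|_2+\frac{2\|e\|_2}{\sigma\lambda\sqrt r}.$$

*Every local minimum of $F^1_\lambda$ is within distance $2\|e\|_2/((1-\rho)\sigma\lambda\sqrt r)$ of $x_0$. If $e=0$, then $x_0$ is the only local minimum and the iterates reach it in finitely many steps. The same holds for (2.3).*

Take $r=k$. After scaling, a matrix with isometry constant $\delta_{2k}$ has $\sigma_{2k}^2\ge(1-\delta_{2k})/(1+\delta_{2k})$. So for every $\delta_{2k}<1$, the theorem applies to all $k$-sparse signals with

$$s(x_0)<\frac k8\cdot\frac{1-\delta_{2k}}{1+\delta_{2k}}.$$

Basis pursuit has no analogous guarantee, because its success depends only on the signs of $x_0$.

The condition $\sigma_{2k}^2k>8s(x_0)$ is sharp up to a constant for each individual signal.

**Proposition 2.4.** *Let $z\in\mathbb R^k$ have no zero entries and $s(z)\ge2$. There is a matrix $A$ with columns of norm at most one and $\sigma_{2k}^2k\ge s(z)/36$ such that, for $x_0=(z,0)$ and $y=Ax_0$, problem (2.3) has a strict local minimum different from $x_0$.*

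The theorems tolerate very small $\sigma$, so they apply to Gaussian matrices with too few rows to be restricted isometries.

**Corollary 2.5.** *There is an absolute constant $C$ with the following property. Let $s\ge1$, $k\ge Cs$, $d\ge2k$ and*

$$n\ge4k+\frac{32\,k\log(ed/k)}{\log(k/s)}.$$

*Let $A$ have independent $\mathcal N(0,1/(9n))$ entries. With probability at least $1-2e^{-n}$, Theorems 2.1 and 2.3 apply with $r=k$ simultaneously to all $k$-sparse vectors of spread at most $s$.*

If $d\le k^{O(1)}$ and $s\le k^{1-\theta}$ for a fixed $\theta>0$, this gives uniform recovery from $O(k)$ measurements. When $k/d\to0$, basis pursuit needs about $2k\log(d/k)$ measurements even for one such signal [8].

## 3 Recovery by the generalized soft-min homotopy

Section 2 requires every set of $k+r$ columns to be well conditioned, because a top set may contain up to $k$ wrong indices. We now show that smoothing removes this requirement.

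For $\gamma>0$, the GSM penalty of [1] is

$$\tau_{k,\gamma}(x)=-\frac1\gamma\log\Bigg(\binom dk^{-1}\sum_{|T|=k}e^{-\gamma\|x_{T^c}\|_1}\Bigg).$$

Let $\Lambda$ be a random $k$-subset of $[d]$ with $\mathbb P(\Lambda=T)\propto e^{\gamma\|x_T\|_1}$. The GSM weights are $w^i_{k,\gamma}(x)=\mathbb P(i\notin\Lambda)$. We index the homotopy by its convex subproblems:

$$x^t\in\arg\min_x\ \|Ax-y\|_2+\lambda\sum_iw^i_{k,\gamma_t}(x^{t-1})\,|x_i|,\qquad t\ge1.\tag{3.1}$$

The initial point $x^0$ solves the same problem with all weights equal to $1-k/d$, which corresponds to $\gamma=0$. Values of $\gamma$ may repeat, so any number of MM steps may be spent at each one.

**Theorem 3.1.** *Let $y=Ax_0+e$, where $x_0\ne0$ is supported in a set $S$ of size $k$, and let $d\ge6k$. Put*

$$s=s(x_0),\qquad L=\log\frac dk,\qquad\omega=\frac{\log(d/s)}{L},\qquad m=\sigma(S,r)^2\,r .$$

*Suppose that $m\ge768\,\omega s$ and $0<\lambda\le r^{-1/2}$. Let the schedule satisfy $0<\gamma_1\le1/\|x_0\|_\infty$ and $\gamma_t\le\gamma_{t+1}\le2\gamma_t$. Then for every $t\ge1$ with $512\gamma_t\|e\|_2\le\lambda mL$,*

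$$\|x^t-x_0\|_2\le\frac4{\sqrt m}\Bigg(\sum_{i:\ |x_{0,i}|\le3\log(d/s)/\gamma_t}|x_{0,i}|+\frac{2\|e\|_2}\lambda\Bigg).\tag{3.2}$$

*If $e=0$, then $x^t=x_0$ whenever $\gamma_t>3\log(d/s)/\min_{x_{0,i}\ne0}|x_{0,i}|$. This conclusion also holds when the residual term in (3.1) is replaced by the constraint $Ax=y$.*

The factor $\omega$ is at most $2$ when $d\ge k^2/s$. In the presence of noise, take $\lambda=r^{-1/2}$ and stop when $\gamma_t$ is within a factor of two of its largest permitted value. Lemma A.2(b) then turns (3.2) into

$$\|x^t-x_0\|_2\le24\|e\|_2/\sigma(S,r).$$

The hypothesis involves only the true support together with $r$ further columns. It can hold even when $\sigma_{k+r}=0$.

The proof also explains the mechanism. The GSM weight of an entry drops below one half only when its magnitude is at least of order $L/\gamma$. The unused part of the budget $k$ is shared among the remaining entries. Few wrong indices are therefore released from the penalty at any time.

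## 4 The homotopy versus direct minimization

We now prove that the difference between Sections 2 and 3 reflects the behavior of the algorithms. Consider (2.3), and start from the basis pursuit solution $x^0$, as the homotopy does.

Let $T_t$ index the $k$ largest magnitudes of $x^{t-1}$. Ties are broken by index, and zero entries are omitted. Let $\epsilon_i=\operatorname{sign}x_i^{t-1}$. *Direct minimization* takes $x^t$ to be the least-norm solution of

$$\min_x\ \|x_{T_t^c}\|_1+\nu\sum_{i\in T_t}\big(|x_i|-\epsilon_ix_i\big)\quad\text{s.t.}\quad Ax=y.\tag{4.1}$$

For $\nu=0$ this is MM without smoothing. For $\nu=1$ it is the DC programming step of [3, 11], applied to (2.3).

Fix an integer $R\ge1$, and let $K=4096(R+1)^5$ and $k=Kp$. The *staircase signal* $x_0$ has $K$ blocks of $p$ nonzero entries each. The entries in block $j$ equal $k^{R+1-j}$. Its spread is between $p$ and $8p$.

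**Theorem 4.1.** *Let $A$ have independent standard Gaussian entries, let $x_0$ be the staircase signal, and let $y=Ax_0$. There is an absolute constant $C_0$ such that each of the following holds with probability tending to one as $p\to\infty$ and $d/k\to\infty$, with $R$ fixed.*

1. *If $n\ge C_0\,p\log(d/k)$, the equality-constrained GSM homotopy with $\gamma_t=2^{t-1}k^{-R}$ returns $x_0$ after $O(\log k+\log\log d)$ linear programs.*
2. *If $n=\lfloor(2R+1)\,p\log(d/k)\rfloor$, then $x_0$ is the unique global minimizer of (2.3). Nevertheless, for $\nu\in\{0,1\}$ and all $t\le(d/k)^{1/256}$, the direct iterate $x^t$ vanishes on at least $99\%$ of block $R+1$.*

Since $R$ is arbitrary, the ratio between the two sample sizes is unbounded. In terms of the spread $s$, the homotopy succeeds on these signals with order $s\log(d/k)$ measurements. Direct minimization fails at a sample size of order $s^{4/5}k^{1/5}\log(d/k)$.

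The failure arises in the first step. The wrong columns that basis pursuit selects are correlated with the part of $y$ that it has not explained. Once released from the penalty, they absorb most of that part. The missing true columns then have too little correlation with the dual solution to enter. To follow this through many iterations with the same matrix, we adapt the random sampling argument of Clarkson and Shor [5].

**Summary.** Conditioning on all supports makes the trimmed lasso globally tractable for targets of small spread. Conditioning near the true support suffices for the GSM homotopy, but not for direct minimization.

These results have limits. For flat targets, Corollary 2.2 does not improve the order $O(\kappa k)$. With noise, Theorem 3.1 stops at a finite $\gamma$. Theorem 4.1 concerns the equality-constrained problem and the stated number of iterations, and it does not rule out better behavior with a tuned $\lambda$ or another starting point. All convex subproblems are solved exactly, and the constants have not been optimized.

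## Appendix A. Proofs

### A.1 Global theory for the trimmed lasso

The first lemma is Maurey's sampling argument [18]. It was used for sparsification in [19], and (A.1) is a form of the transfer principle of [17].

**Lemma A.1.** *For any $x$, $T$ and $r\ge1$, there is a random vector $\hat x$ with at most $r$ nonzeros outside $T$ such that $\mathbb E\hat x=x$ and*

$$\mathbb E\|A\hat x-y\|_2^2\le\|Ax-y\|_2^2+\|x_{T^c}\|_1^2/r .$$

*Consequently, for all $h$,*

$$\sigma(T,r)^2\|h\|_2^2\le\|Ah\|_2^2+\|h_{T^c}\|_1^2/r .\tag{A.1}$$

*Proof.* We may assume that $a=\|x_{T^c}\|_1>0$. Choose $i\notin T$ with probability $|x_i|/a$, and let $Y$ have the single nonzero entry $a\operatorname{sign}(x_i)$ at $i$. Set $\hat x=x_T+\frac1r\sum_{j=1}^rY_j$, where the $Y_j$ are independent copies of $Y$.

Then $\mathbb E\hat x=x$. Since $\|AY\|_2\le a$, we have $\mathbb E\|A(\hat x-x)\|_2^2\le a^2/r$, which gives the first claim. For the second, take $x=h$ and $y=0$, and use $\mathbb E\|A\hat x\|_2^2\ge\sigma(T,r)^2\,\mathbb E\|\hat x\|_2^2\ge\sigma(T,r)^2\|h\|_2^2$. ∎

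**Lemma A.2.** *Let $z\ne0$ be $k$-sparse, with spread $s$.*

*(a) If $T$ is a top set of $x$, then $\|z_{T^c}\|_2\le\sqrt2\|x-z\|_2$ and $\|z_{T^c}\|_1\le\sqrt{2s}\,\|x-z\|_2$.*

*(b) For $b>0$, $\sum_{|z_i|\le b}|z_i|\le sb$.*

*(c) If $p$ is the largest number of magnitudes $|z_i|$ in an interval $(b/2,b]$, then $p/2\le s\le8p$.*

*Proof.* (a) Let $S\supseteq\operatorname{supp}z$ have size $k$. Since $|S\setminus T|=|T\setminus S|$, we have $\|x_{S\setminus T}\|_2\le\|x_{T\setminus S}\|_2$. Hence

$$\|z_{T^c}\|_2\le\|(z-x)_{S\setminus T}\|_2+\|(x-z)_{T\setminus S}\|_2\le\sqrt2\|x-z\|_2 .$$

The $\ell_1$ bound follows from (1.1).

(b) For $M=\{i:|z_i|\le b\}$ we have $\|z_M\|_1^2\le s\|z_M\|_2^2\le sb\|z_M\|_1$.

(c) Part (b) gives $pb/2\le sb$. Conversely, summing over dyadic intervals gives $\sum_{|z_i|\le b}|z_i|\le2pb$. So $\|z_M\|_1\le\|z_M\|_2^2/b+2pb$ for every $M$ and $b$. Minimizing over $b$ gives $\|z_M\|_1^2\le8p\|z_M\|_2^2$. ∎

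**Proof of Theorem 2.1.** Write $f(x)=\|Ax-y\|_2^2$. For $|T|=k$, let $G_T(x)=f(x)+\frac3r\|x_{T^c}\|_1^2$. This function is convex, it is coercive by (A.1), and it satisfies $G_T\ge\Phi$.

Let $x$ minimize $G_T$, and put $a=\|x_{T^c}\|_1$ and $b=\|z_{T^c}\|_1$. There is a subgradient $q$ of $v\mapsto\|v_{T^c}\|_1$ at $x$ such that

$$\nabla f(x)=-\tfrac{6a}r\,q.\tag{A.2}$$

It satisfies $\langle q,x\rangle=a$ and $\langle q,z\rangle\le b$. Expanding $f$ about $x$ and applying (A.1),

$$\begin{aligned}f(z)&=f(x)+\langle\nabla f(x),z-x\rangle+\|A(x-z)\|_2^2\\&\ge f(x)+\tfrac6r\,a(a-b)+\sigma^2\|x-z\|_2^2-\tfrac1r(a+b)^2\\&=G_T(x)+\sigma^2\|x-z\|_2^2+\tfrac1r\big(2(a-2b)^2-9b^2\big).\end{aligned}$$

If $T$ is a top set of a vector $x'$, then Lemma A.2(a) and (2.2) give $9b^2/r\le\frac12\sigma^2\|x'-z\|_2^2$. Therefore

$$\Phi(x)-f(z)\le\sigma^2\Big(\tfrac12\|x'-z\|_2^2-\|x-z\|_2^2\Big).\tag{A.3}$$

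For part 1, let $T$ be a top set of a local minimum $x$ of $\Phi$. Since $G_T\ge\Phi$ with equality at $x$, the point $x$ is a local, hence global, minimizer of $G_T$. Similarly, a local minimum of $F_\lambda$ minimizes $v\mapsto\frac12f(v)+\lambda\|v_{T^c}\|_1$. When $\lambda=3\tau_k(x)/r$, its optimality condition is (A.2), so it also minimizes $G_T$. In both cases apply (A.3) with $x'=x$.

For part 2, note that $\Phi(x^t)\le G_{T_t}(x^t)\le G_{T_t}(x^{t-1})=\Phi(x^{t-1})$. Multiply (A.3) at step $j$ by $2^j$ and sum over $1\le j\le t$. The right sides telescope, giving

$$(2^{t+1}-2)\big(\Phi(x^t)-f(z)\big)\le\sigma^2\|x^0-z\|_2^2 .$$

Since $2^{t+1}-2\ge2^t$, the claim follows. ∎

**Proof of Corollary 2.2.** If $f(z)\ge\|y\|_2^2$, then $\Phi(x^t)\le\Phi(0)\le f(z)$. Otherwise $\sigma^2\|z\|_2^2\le\|Az\|_2^2\le4\|y\|_2^2$, and Theorem 2.1 gives $\Phi(x^t)\le f(z)+\varepsilon\|y\|_2^2$.

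Apply Lemma A.1 to $x^t$ and one of its top sets, with $\lceil r/3\rceil$ samples. Then $\mathbb Ef(\hat x)\le\Phi(x^t)$. Since $f$ is quadratic, its conditional expectations are explicit. Fix the samples one at a time, each time choosing among at most $d$ values so that the conditional expectation does not increase. ∎

**Proof of Theorem 2.3.** Let $x$ minimize $\|Ax-y\|_2+\lambda\|x_{T^c}\|_1$, where $T$ is a top set of $x'$. Put $h=x-x_0$, $a=\|x_{T^c}\|_1$ and $b=\|(x_0)_{T^c}\|_1$. Comparison with $x_0$ gives $\|Ah\|_2/\lambda+a\le b+2\|e\|_2/\lambda$. By (A.1) and $\sqrt r\le1/\lambda$,

$$\sigma\sqrt r\,\|h\|_2\le\sqrt r\|Ah\|_2+a+b\le2b+2\|e\|_2/\lambda .$$

Lemma A.2(a) now gives the recursion. A local minimum minimizes its own majorizer, so we may take $x'=x$ to bound its error.

If $e=0$, eventually $\sqrt2\|x'-x_0\|_2$ is smaller than every nonzero $|x_{0,i}|$. Then $b=0$ by Lemma A.2(a), and $x=x_0$. For (2.3), the same proof applies with $Ah=0$. ∎

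**Proof of Proposition 2.4.** Let $M$ attain $s=s(z)$ in (1.1). Put $u=z_M/\|z_M\|_2\in\mathbb R^k$ and $b=\|z_M\|_1$. Choose $N\ge4k$ with $b/N<\min_i|z_i|$, and let

$$A=\begin{pmatrix}I_k&s^{-1/2}\,u\mathbf 1^\top\\0&2^{-1/2}(I_N-\mathbf 1\mathbf 1^\top/N)\end{pmatrix}.$$

The columns have norm at most one because $s\ge2$.

Let $v=(v',v'')$ be $2k$-sparse, so that $\langle\mathbf 1,v''\rangle^2\le2k\|v''\|_2^2$. The lower block gives $\|v''\|_2\le2\|Av\|_2$. The upper block gives $\|v'\|_2\le\|Av\|_2+\sqrt{2k/s}\,\|v''\|_2$. Since $s\le k$, it follows that $\|v\|_2\le6\sqrt{k/s}\,\|Av\|_2$, as required.

The feasible set of (2.3) is the line $x(t)=(z-tz_M,\ tb\mathbf 1/N)$. For $t$ near $1$,

$$\tau_k(x(t))=|1-t|\,b+tb\,(1-|M|/N).$$

This function has a strict local minimum at $t=1$. ∎

**Proof of Corollary 2.5.** We use the bound of Chen and Dongarra in the form given in [12, Proposition A.3]. An $n\times j$ standard Gaussian matrix, with $n\ge j\ge2$, has smallest singular value at most $\zeta\sqrt n$ with probability at most $(en\zeta/(n-j+1))^{n-j+1}$.

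For our normalization, if $j\le n/2$ and $2e\zeta\le1$, a union bound gives

$$\mathbb P(\sigma_j\le\zeta/3)\le(ed/j)^j(2e\zeta)^{n/2}.\tag{A.4}$$

Take $j=2k$ and $2e\zeta=(s/k)^{1/4}$. The right side is at most $(s/k)^{n/16}$, which is at most $e^{-n}$ for large $C$. Outside this event, $\sigma_{2k}^2k\ge\sqrt{sk}/(36e^2)\ge36s$ for large $C$.

Finally, the assumption on $n$ implies $n\ge\log d$. Some column has norm greater than one with probability at most $de^{-2n}\le e^{-n}$. ∎

### A.2 Recovery by the homotopy

We use the notation of Theorem 3.1.

**Lemma A.3.** *Let $w=w_{k,\gamma}(x)$ and $c=L/\gamma$. Put*

$$B=\{i:|x_i|>c/2\},\qquad D=\{i:|x_i|\ge c/2+2\omega c\}.$$

*Then $w_i\ge1/2$ for $i\notin B$, and $\sum_{i\in D}w_i\le(|B|-k)_++s$.*

*Proof.* Let $z_j=e^{\gamma|x_j|}\ge1$. Fix $i\notin B$, and let $E_l$ be the elementary symmetric polynomial of degree $l$ in $(z_j)_{j\ne i}$. Extending each set of size $k-1$ by one index shows that $kE_k\ge(d-k)E_{k-1}$. Thus

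$$1-w_i\le\frac{z_iE_{k-1}}{E_k}\le\frac{kz_i}{d-k}\le\frac{\sqrt{kd}}{d-k}\le\frac12,$$

where the last step uses $d\ge6k$.

For $i\in D$ and $j\notin B$, exchanging the two indices gives

$$\mathbb P(i\notin\Lambda,\ j\in\Lambda)\le(s/d)^2\,\mathbb P(i\in\Lambda,\ j\notin\Lambda).$$

Let $X=|D\setminus\Lambda|$ and $Y=|\Lambda\setminus B|$. Summing over the pairs gives $\mathbb E[XY]\le kd(s/d)^2\le s^2$.

Put $g=(|B|-k)_+$. Then $Y=k-|B|+|B\setminus\Lambda|\ge X-g$, so $(X-g)_+^2\le XY$. Hence $\sum_{i\in D}w_i=\mathbb EX\le g+s$. ∎

**Proof of Theorem 3.1.** Write $h^t=x^t-x_0$ and $c_t=L/\gamma_t$. For all $t$ under consideration,

$$2\|e\|_2/\lambda\le mc_t/256 .\tag{A.5}$$

By (A.1), every $h$ satisfies

$$\sqrt m\,\|h\|_2\le\|Ah\|_2/\lambda+\|h_{S^c}\|_1 .\tag{A.6}$$

If $x=x_0+h$ solves a subproblem with weights $w$, comparison with $x_0$ gives

$$\frac{\|Ah\|_2}\lambda+\sum_{i\notin S}w_i|h_i|\le\sum_{i\in S}w_i\min\{|h_i|,|x_{0,i}|\}+\frac{2\|e\|_2}\lambda .\tag{A.7}$$

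We prove by induction that

$$\|h^{t-1}\|_2\le\sqrt m\,c_t/16.\tag{A.8}$$

The initial weights are at least $1/2$. Also $c_1\ge\|x_0\|_\infty$, so $\|x_0\|_1\le sc_1$ by Lemma A.2(b). Equations (A.5)–(A.7) give $\frac12\sqrt m\|h^0\|_2\le sc_1+mc_1/256$. This proves (A.8) for $t=1$.

Assume (A.8), and let $w$ be the weights at step $t$. The set $Z=\{i:|h_i^{t-1}|>c_t/2\}$ has size at most $m/64$. Apply Lemma A.3 to $x^{t-1}$. We have $B\subseteq S\cup Z$, so $w_i\ge1/2$ outside $S\cup Z$. By (A.6), the left side of (A.7) is at least

$$\tfrac12\big(\sqrt m-\sqrt{|Z|}\big)\|h^t\|_2\ge\tfrac7{16}\sqrt m\,\|h^t\|_2 .$$

Let $S'=\{i:|x_{0,i}|>3\omega c_t\}$. Since $\omega\ge1$, we have $S'\setminus Z\subseteq D$. Therefore

$$\sum_{i\in S'}w_i^2\le|Z\cap S|+|Z\setminus S|+s\le\big(\tfrac3{16}\big)^2m .$$

The right side of (A.7) is thus at most

$$\tfrac3{16}\sqrt m\,\|h^t\|_2+\sum_{|x_{0,i}|\le3\omega c_t}|x_{0,i}|+2\|e\|_2/\lambda .$$

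Comparing the two bounds proves (3.2).

By Lemma A.2(b), the sum in (3.2) is at most $3\omega sc_t\le mc_t/256$. With (A.5), this gives $\|h^t\|_2\le\sqrt m\,c_t/32\le\sqrt m\,c_{t+1}/16$, completing the induction.

When $e=0$ and the sum in (3.2) vanishes, $x^t=x_0$. The proof under the equality constraint is the same, with $Ah=0$. ∎

### A.3 The homotopy versus direct minimization

Here $A$ has standard Gaussian entries, $S=\operatorname{supp}x_0$ and $L=\log(d/k)$. Constants in $O(\cdot)$ may depend on $R$.

**Proof of Theorem 4.1, part 1.** The constrained iterates are unchanged if $A$ and $y$ are divided by $3\sqrt n$. Since $\log d=o(n)$, all rescaled columns have norm at most one with probability tending to one.

Take $r=C_1p$, where $C_1=36\cdot768\cdot16$. A fixed set of $k+r$ columns has smallest singular value below $\frac34\sqrt n-\sqrt{k+r}$ with probability at most $e^{-n/32}$ [9, Chapter 9]. At most $(ed/r)^r=e^{(1+o(1))rL}$ such sets contain $S$, and $k+r=o(n)$.

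With $C_0=64C_1$, the rescaled matrix therefore has $\sigma(S,r)\ge1/6$ with probability tending to one. Since $s(x_0)\le8p$ and $\omega=1+o(1)$, Theorem 3.1 applies. The number of steps follows from the smallest nonzero entry being $k^{R+1-K}$. ∎

For part 2, redefine $m=(R+\frac12)p$. Then $n=(1+o(1))2mL$ and $k=o(n)$. We need two lemmas.

**Lemma A.4.** *With probability tending to one, the following bounds hold, with uniform error terms.*

*(a) Every $h\in\ker A$ satisfies $\|h_{S^c}\|_1\ge(1-o(1))\sqrt m\,\|h\|_2$.*

*(b) For every $u$, the mean of the $n$ largest values of $|\langle a_i,u\rangle|$, $i\notin S$, is at least $(1-o(1))\sqrt{2L}\,\|u\|_2$.*

*(c) The operator norm of $A_S$ is at most $(1+o(1))\sqrt n$.*

*(d) Every signed sum of $k$ distinct columns has norm at most $(1+o(1))\sqrt{2Lk}\,(\sqrt m+\sqrt k)$.*

*(e) Every $h\in\ker A$ satisfies $\|h\|_2=O(\tau_{2k}(h)/\sqrt k)$.*

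*Proof.* Let $g\in\mathbb R^d$ be standard Gaussian. For a compact subset $V$ of the unit sphere, put $W(V)=\mathbb E\max_{v\in V}\langle g,v\rangle$. Gordon's comparison theorem [10] gives

$$\mathbb E\min_{v\in V}\|Av\|_2\ge\sqrt{n-1}-W(V),\qquad\mathbb E\min_{\|u\|_2=1}\max_{v\in V}\langle u,Av\rangle\ge W(V)-\sqrt n .$$

Both random quantities are 1-Lipschitz functions of $A$, so they have Gaussian concentration.

(a) For a unit vector $h$,

$$\langle g,h\rangle\le\sqrt{2L}\,\|h_{S^c}\|_1+\Big(\|g_S\|_2^2+\sum_{i\notin S}(|g_i|-\sqrt{2L})_+^2\Big)^{1/2}.$$

Since $\mathbb E(|g_i|-t)_+^2\le e^{-t^2/2}$, the last term has mean at most $\sqrt{2k}$. For fixed $\delta\in(0,1)$, the unit vectors with $\|h_{S^c}\|_1\le(1-\delta)\sqrt m$ thus form a set with $W\le(1-\delta+o(1))\sqrt n$. By the first inequality, this set misses $\ker A$ with probability tending to one.

(b) Let $V$ consist of the vectors supported outside $S$ with exactly $n$ nonzero entries, each $\pm n^{-1/2}$. Since $\log((d-k)/n)=(1-o(1))L$, the $n$th largest $|g_i|$ outside $S$ is $(1+o(1))\sqrt{2L}$ in probability. Thus $W(V)\ge(1-o(1))\sqrt{2Ln}$. Apply the second inequality and divide by $\sqrt n$.

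(c) This follows from $\mathbb E\|A_S\|\le\sqrt n+\sqrt k$ and concentration.

(d) A fixed signed sum has norm above $\sqrt k(\sqrt n+t)$ with probability at most $e^{-t^2/2}$. There are at most $(2ed/k)^k=e^{(1+o(1))kL}$ such sums.

(e) Apply (A.4) with $j=3k$ and a small constant $\zeta=\zeta(R)$. It shows that $\sigma_{3k}$ of $A/(3\sqrt n)$ is bounded below. Now use (A.1) with $r=k$ and $T$ indexing the $2k$ largest magnitudes of $h$. ∎

For the next lemma, fix $y$ and a compact polytope $P\subset\mathbb R^n$ containing $0$. For a finite indexed family $\mathcal A$ of vectors, let $u(\mathcal A)$ be the least-norm maximizer of $\langle y,u\rangle$ over

$$\{u\in P:\ |\langle a,u\rangle|\le1\ \text{ for all }a\in\mathcal A\}.$$

A member $a$ is *tight* if $|\langle a,u(\mathcal A)\rangle|=1$. The family is tight if all its members are. Part (c) below is the Clarkson–Shor argument.

**Lemma A.5.**

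*(a) Deleting members that are not tight does not change $u(\mathcal A)$.*

*(b) If $\mathcal A$ has $\ell$ tight members, it has a tight subfamily of every size at most $\ell$.*

*(c) Let $\mathcal A$ consist of $\ell$ independent random vectors. Suppose that each satisfies $\mathbb P(|\langle a,u\rangle|\ge1)\le\pi$ for every $u$ in a fixed closed set $U$, where $0<\pi\le1/2$. Then*

$$\mathbb P\big(\mathcal A\text{ is tight and }u(\mathcal A)\in U\big)\le(4\pi)^\ell .$$

*Proof.* Order points first by objective value and then by smallness of norm.

(a) Suppose that deletion admitted a better point. A short step from $u(\mathcal A)$ toward it would also be better, and would satisfy the deleted constraints. This is impossible.

(b) Start from $\mathcal C=\emptyset$. While some $a\in\mathcal A\setminus\mathcal C$ has $|\langle a,u(\mathcal C)\rangle|\ge1$, add it to $\mathcal C$ and delete the members that are no longer tight. By (a), $\mathcal C$ is tight after each step.

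Each step either makes $u(\mathcal C)$ strictly worse, or leaves it unchanged and enlarges $\mathcal C$. The process therefore stops. At that point $u(\mathcal C)=u(\mathcal A)$, and $\mathcal C$ consists of all $\ell$ tight members. Its size grew by at most one per step.

(c) Call the probability $q$. Draw $N=\lceil1/\pi\rceil$ independent copies of each vector. For each of the $N^\ell$ ways to select one copy of each, consider the following event. The selection is tight, its optimum $u$ lies in $U$, and every unselected copy satisfies $|\langle a,u\rangle|<1$.

This event has probability at least $q(1-\pi)^{\ell(N-1)}\ge q4^{-\ell}$. On it, the selection is exactly the set of tight members of the family of all copies. The events are therefore disjoint, and $q\le(4/N)^\ell$. ∎

**Proof of Theorem 4.1, part 2.** Fix $\nu$. Let $B$ be the union of the first $R$ blocks, let $H$ be block $R+1$, and put $\xi=\sum_{j\in H}a_j$. The remaining entries of $x_0$ have total $\ell_1$ norm at most $1$. Almost surely $A_{S^c}$ has rank $n$, so all the linear programs below have primal and dual solutions.

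Regard basis pursuit as round $0$, with $T_0=\emptyset$. The dual of round $t$ maximizes $\langle y,u\rangle$ subject to

$$|\langle a_i,u\rangle|\le1\quad(i\notin T_t),\qquad-2\nu\le\epsilon_i\langle a_i,u\rangle\le0\quad(i\in T_t).$$

For $J\subseteq H$, let $u_t(J)$ be the least-norm maximizer when only the constraints indexed by $H^c\cup J$ are kept. The corresponding restricted primal problem requires $x$ to vanish on $H\setminus J$.

Define $W_{-1}=\emptyset$ and

$$W_t=W_{t-1}\cup\{j\in H:\ |\langle a_j,u_t(H)\rangle|=1\}.$$

By induction and complementary slackness, $T_t\cap H\subseteq W_{t-1}$ and $x^t$ vanishes on $H\setminus W_t$. It suffices to bound $|W_t|$.

We first show that, on the event of Lemma A.4,

$$u_t(J)\in U:=\{u:\ \|u\|_2^2\le1/L,\ |\langle\xi,u\rangle|\le3p/4\}\tag{A.9}$$

for all $t\ge0$ and all $J$ with $W_{t-1}\subseteq J\subseteq H$.

Each such $u=u_t(J)$ has $|\langle a_i,u\rangle|\le1$ outside $S$, except for at most $k$ indices where the bound is $2$. Since $k=o(n)$, Lemma A.4(b) gives

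$$\|u\|_2\le(1+o(1))/\sqrt{2L}.\tag{A.10}$$

Also, Lemma A.4(e) shows that $x_0$ is the only $k$-sparse feasible vector. This proves the uniqueness claim.

*Step 1: round zero.* Put $\beta=1/\sqrt2$ and $v=\mathbf 1_B+\beta\mathbf 1_H$, so that $\|v\|_2^2=m$. Choose $v'=\mathbf 1_B+(\beta-o(1))\mathbf 1_H$ with norm at most the coefficient in Lemma A.4(a). Every feasible $x=x_0+h$ satisfies

$$\|x\|_1\ge\langle v',x\rangle+\|h_{S^c}\|_1\ge\langle v',x_0\rangle .$$

Let $u=u_0(J)$ and $q=A^\top u$. The value $\langle x_0,q\rangle$ is at least the basis pursuit optimum. Hence

$$\sum_{i\in B}x_{0,i}(1-q_i)+(\beta-o(1))p\le\langle\xi,u\rangle\le\sqrt p\,\|q_H\|_2 .\tag{A.11}$$

By (A.10) and Lemma A.4(c), $\|q_S\|_2^2\le(1+o(1))m$. On $B$ we have $q_i\le1$ and $x_{0,i}\ge k$, so (A.11) gives $\sum_{i\in B}(1-q_i)=O(1)$. It follows that $\|q_B\|_2^2\ge Rp-O(1)$, and then that $\|q_H\|_2^2\le p/2+o(p)$. Returning to (A.11),

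$$\langle\xi,u\rangle=(\beta+o(1))p .$$

Since $\beta<3/4$, this proves (A.9) for $t=0$.

We also obtain $\langle Av,u\rangle=(1+o(1))m$, while $\|Av\|_2\le(1+o(1))m\sqrt{2L}$. By (A.10), the angle between $u$ and $Av$ is $o(1)$.

*Step 2: the large blocks do not contribute to later dual values.* Let $h=x^0-x_0$. Optimality of basis pursuit gives

$$\|h_{S^c}\|_1\le\sqrt{Rp}\,\|h\|_2+p+1 .$$

With Lemma A.4(a), this yields $\|h\|_2=O(\sqrt p)$ and $\tau_k(x^0)=O(p)$.

The cost in (4.1) is at least $\tau_k(x)$, and at $x^{t-1}$ it equals $\tau_k(x^{t-1})$. Thus $\tau_k(x^t)$ is nonincreasing. For $t\ge1$ and $J\supseteq W_{t-1}$, the point $x^{t-1}$ is feasible for the restricted primal problem. The optimal value $V_t(J)$ of that problem therefore satisfies

$$0\le V_t(J)\le\tau_k(x^{t-1})=O(p).\tag{A.12}$$

For any $x$ we have $\tau_{2k}(x-x_0)\le\tau_k(x)$. By Lemma A.4(e), both $x^{t-1}$ and every restricted minimizer are within distance $O(\sqrt k)$ of $x_0$.

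The entries of $x_0$ are at least $k$ on $B$ and at most $1$ elsewhere. Consequently $B\subseteq T_t$, the signs $\epsilon_i$ are positive on $B$, and every restricted minimizer is positive on $B$. Complementary slackness gives $\langle a_i,u_t(J)\rangle=0$ for $i\in B$. Hence

$$\langle\xi,u_t(J)\rangle=V_t(J)+O(1).\tag{A.13}$$

*Step 3: the first direct step makes the value small.* The vector $x^0$ has at least $k$ nonzeros, by uniqueness of the sparse solution. Let $g=\sum_{i\in T_1}\epsilon_ia_i$. Complementary slackness gives $\langle g,u_0(H)\rangle=k$.

By Lemma A.4(d) and (A.10), the cosine of the angle between $g$ and $u_0(H)$ is at least $(1-o(1))/(1+\sqrt{m/k})$. By Step 1, the angle $\phi$ between $g$ and $Av$ is therefore acute, and

$$\sin\phi\le\sqrt2\,(m/k)^{1/4}+o(1)\le\frac{\sqrt2}{8(R+1)}+o(1).$$

The dual constraints give $\langle g,u\rangle\le0$ for $u=u_1(J)$. Using Step 2,

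$$\beta\langle\xi,u\rangle=\langle Av,u\rangle\le\|Av\|_2\|u\|_2\sin\phi\le(\sqrt2/8+o(1))\,p .$$

By (A.13), $V_1(J)\le(\frac14+o(1))p$. In particular, this bounds $\tau_k(x^1)$. By (A.12), it also bounds every later $V_t(J)$. Equation (A.13) now proves (A.9) for all $t\ge1$.

*Step 4: few columns of $H$ ever become tight.* Put

$$t_*=\lfloor e^{L/256}\rfloor,\qquad\eta=\frac1{256(2R+1)},\qquad\ell=\lceil\eta p\rceil .$$

Condition only on $\xi$ and $A_{H^c}$. This fixes $y$ and $U$.

A *pattern* is a set $J\subset H$ of size $\ell$, partitioned into possibly empty sets $J_0,\dots,J_{t_*}$. Given a pattern, run the algorithm with round $t$ restricted to the columns $H^c\cup J_0\cup\dots\cup J_t$. At round $t$, let $P$ be the polytope of the dual constraints indexed by $H^c\cup J_0\cup\dots\cup J_{t-1}$. The pattern *occurs* if, for every nonempty $J_t$, the family $(a_j)_{j\in J_t}$ is tight and its optimum lies in $U$. This event depends only on $A_J$.

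Suppose that (A.9) holds and that $|W_t|\ge\ell$ for a first time $t\le t_*$. Set $J_i=W_i\setminus W_{i-1}$ for $i<t$. These restricted rounds reproduce the true ones. Their dual optima agree by Lemma A.5(a), and their sets of primal minimizers agree by complementary slackness.

Lemma A.5(b) supplies a tight family $J_t\subseteq H\setminus W_{t-1}$ of size $\ell-|W_{t-1}|$. Its optimum lies in $U$ by (A.9). Leaving the later sets empty, we obtain a pattern that occurs.

It remains to bound the probability of a fixed pattern. Let $\mathbb Q$ be the law under which the columns $a_j$, $j\in J$, are independent $\mathcal N(\xi/p,I)$. For $u\in U$,

$$\mathbb Q(|\langle a_j,u\rangle|\ge1)\le\mathbb P\big(|\mathcal N(0,1)|\ge\sqrt L/4\big)\le e^{-L/32}.$$

Apply Lemma A.5(c) one round at a time, conditioning on the earlier columns. The pattern has $\mathbb Q$-probability at most $(4e^{-L/32})^\ell$.

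Under the true conditional law $\mathbb P$, the rows of $A_J$ are independent Gaussians with the same means and covariance $I-\mathbf 1\mathbf 1^\top/p$. In each row, only one variance differs from that under $\mathbb Q$, and it equals $1-\ell/p$. A one-dimensional Gaussian integral gives

$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2=(1-\ell^2/p^2)^{-n/2}\le e^{n\ell^2/p^2}.$$

By Cauchy–Schwarz, the pattern has $\mathbb P$-probability at most $\big(2e^{-L/64}e^{n\ell/(2p^2)}\big)^\ell$.

For large $p$ we have $n\ell/(2p^2)\le(2R+1)\eta L=L/256$. There are at most $\big((e/\eta)(t_*+1)\big)^\ell$ patterns. The probability that any of them occurs is therefore at most

$$\Big(\frac{4e}\eta\,e^{-L/128}\Big)^\ell\longrightarrow0 .$$

This bound does not depend on the conditioning. Together with Lemma A.4, it shows that $|W_{t_*}|<\ell\le p/100$ with probability tending to one. All iterates up to time $t_*$ vanish on $H\setminus W_{t_*}$, which proves the theorem. ∎
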